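# Restricted Isometry Property under Adaptive Linear Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasiviswanathan and Rudelson showed that $XR$ has the Restricted Isometry Property (RIP) when $R$ is a $p\times d$ random matrix and $X$ is a fixed matrix of large stable rank. In applications $X$ is often learned, and therefore depends on $R$. We ask what remains of their theorem when $X$ is chosen after $R$ has been seen, and answer this up to constant factors. With high probability, simultaneously for every $X$ meeting the same stable rank condition, $XR$ satisfies $(k,\epsilon)$-RIP once $O(kp/\epsilon^2)$ columns are deleted. This number does not depend on $d$, and no matrix $R$, random or not, does better. Moreover, $\ell_1$-minimization weighted by column lengths stably recovers all $k$-sparse signals that avoid $O(kp)$ exceptional columns, without knowing which columns these are. For the $\ell$-way column Hadamard-product $R^{(\ell)}$ used in text embeddings, we show that RIP for fixed $X$ extends to adaptive $X$ after deleting $O(kp/\epsilon^2)$ words, which is again optimal.

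## 1 Introduction

A matrix has the $(k,\epsilon)$-Restricted Isometry Property if it preserves, up to a factor $1\pm\epsilon$, the length of every vector with at most $k$ nonzero coordinates (Candès and Tao, 2005). This is the standard sufficient condition for sparse recovery. A normalized subgaussian matrix with $d$ columns has it once the number of rows is of order $\epsilon^{-2}k\log(ed/k)$ (Baraniuk et al., 2008; Vershynin, 2012).

Kasiviswanathan and Rudelson (2019) studied products $XR$ of a deterministic $n\times p$ matrix $X$ and a random $p\times d$ matrix $R$. They proved that the stable rank $\operatorname{sr}(X)=\|X\|_F^2/\|X\|^2$ takes over the role of the number of rows. Two of their applications are linear transformations of word embeddings and deep linear networks with a random first layer. In both settings $X$ is normally trained. For instance, the transformation of Khodak et al. (2018) is fitted by regression to the word vectors themselves. The theory, however, requires $X$ to be independent of $R$.

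This requirement cannot simply be dropped, since a projection of stable rank $p-1$ can annihilate a column of $R$. But that example damages only one column out of $d$. It suggests the following question, which to our knowledge has not been considered.

> If $X$ is chosen with full knowledge of $R$, subject only to the stable rank condition, how many columns of $XR$ must be deleted to restore RIP?

**Our Contributions.** The answer is $\Theta(\min\{d,\,kp/\epsilon^2\})$. In this summary we suppress the dependence on the entry distribution and on $\ell$.

- *Upper bound.* If $R$ has independent subgaussian entries, deleting $O(kp/\epsilon^2)$ columns suffices for every $X$ with $\operatorname{sr}(X)=\Omega(\epsilon^{-2}k\log(ed/k))$ (Theorem 3.1). Thus, when $d\gg kp/\epsilon^2$, adaptivity costs a vanishing fraction of the columns and only a constant factor in the stable rank.
- *Lower bound for every matrix.* For any $R$ whatsoever, some $X$ with $\operatorname{sr}(X)\ge p/3$ forces $\Omega(\min\{d,kp/\epsilon^2\})$ deletions (Theorem 3.3).
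- *Recovery without deletion.* A convex program that uses all columns of $XR$ stably recovers every $k$-sparse vector supported outside a set of $O(kp)$ columns (Theorem 3.5). The program is not told this set, and the size is optimal for any decoder.
- *Column Hadamard-products.* Here the units to delete are words, that is, columns of $R$, and $\Theta(kp/\epsilon^2)$ is again the right number. The required stable rank is inherited from the theory for fixed $X$ (Theorem 4.1 and Corollary 4.4).

The closest earlier results concern individual vectors. Bickel, Kur and Nadler (2018) and Montanari and Zhou (2022) study the empirical distribution of the columns of $XR$ when $R$ is Gaussian, $X$ is an adaptive projection of fixed rank, and $d/p$ tends to a constant. The Wasserstein radius of order $\sqrt{p/d}$ found in the latter paper is a counterpart of our case $k=1$. Cherapanamjeri and Nelson (2020) show that $O(p)$ independent sketches suffice for every vector in $\mathbb R^p$ to be measured accurately by most of them. These results do not control sparse linear combinations of columns. In the RIP literature, Ying and Zou (2009) consider deterministic left factors of full column rank, and Banerjee et al. (2019) allow sequential dependence among the random entries. Neither covers our question.

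The upper bound combines the Hanson-Wright inequality with a disjointness argument in the spirit of the deletion method (Janson and Ruciński, 2004). The other results need different tools. The lower bound builds $X$ from the resolvent of a random signed sum of rank-one matrices. Recovery rests on two maximum-volume arguments. For Hadamard-products we use Talagrand's convex distance to charge the effect of adaptivity to individual words. We credit the borrowed ingredients where they are used.

**Applications.**

**(1) Learned transformations of text embeddings.** Kasiviswanathan and Rudelson (2019, Corollary 4.5) analyze linear transformations of the DisC embeddings of Arora et al. (2018), assuming that the transformations are independent of the random word vectors. Theorem 3.1 and Corollary 4.4 supply the RIP used there for arbitrarily trained transformations, on documents that avoid $O(kp/\epsilon^2)$ exceptional words.

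**(2) Trained linear networks.** Let the first layer $R$ be random and frozen, and train the other layers in any way. Theorems 3.1 and 3.5 apply whenever the product $X$ of those layers has large stable rank, which can be checked after training.

**(3) Few random bits.** There is a distribution on sign matrices, sampled with $\log_2(p/\epsilon^2)+O(1)$ bits, that gives RIP with probability $0.99$ for each admissible $X$ (Corollary 3.4). Unlike the limited-independence construction of Kasiviswanathan and Rudelson, it is not explicit. It is a metric analogue of a seeded rank condenser (Forbes and Guruswami, 2015).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb I$ for the identity matrix, and $\Sigma_k$ for the set of $k$-sparse unit vectors. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere, $\mathbf 1_S$ is the indicator vector of $S$, and $R_S$ consists of the columns of $R$ indexed by $S$. Throughout, $X$ is a nonzero matrix with $p$ columns and any number of rows. The letters $C,c$ denote positive absolute constants, which we have not optimized.

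A random matrix is *$K$-subgaussian*, with $K\ge1$, if its entries are independent with mean $0$, variance $1$ and $\psi_2$-norm at most $K$.

**Restricted Isometry.** We keep the normalization of Kasiviswanathan and Rudelson.

**Definition 1.** The product $XR$ satisfies *$(k,\epsilon)$-RIP outside $B$* if
$$(1-\epsilon)\|X\|_F\le\|XRu\|\le(1+\epsilon)\|X\|_F$$
for all $u\in\Sigma_k$ with $\operatorname{supp}(u)\cap B=\emptyset$. If $B=\emptyset$, we simply say that it satisfies $(k,\epsilon)$-RIP.

Put
$$q_X(y)=\frac{\|Xy\|^2}{\|X\|_F^2}-1 .$$
Since $|\sqrt a-1|\le|a-1|$ for $a\ge0$, it suffices to verify $|q_X(Ru)|\le\epsilon$.

**Hanson-Wright Inequality.** We use the following form.

**Theorem 2.1** (Rudelson and Vershynin, 2013). *If $x$ has independent centered coordinates of $\psi_2$-norm at most $K$, then for every square matrix $Q$ and $t\ge0$,*
$$\Pr\big[|x^\top Qx-\mathbb E\,x^\top Qx|>t\big]\le2\exp\Big(-c\min\Big\{\frac{t^2}{K^4\|Q\|_F^2},\frac{t}{K^2\|Q\|}\Big\}\Big).$$

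**Discretization.** The first lemma is standard. It follows by taking a $1/4$-net of the unit sphere in each coordinate subspace of dimension at most $k$ (Vershynin, 2012, Lemmas 5.2 and 5.4).

**Lemma 2.2.** *For $k\le d$ there is $\mathcal N\subset\Sigma_k\subset\mathbb R^d$ with $\log|\mathcal N|\le4k\log(ed/k)$ such that, for every symmetric $Q$ and nonempty $J\subset[d]$,*
$$\sup_{u\in\Sigma_k,\ \operatorname{supp}(u)\subset J}|u^\top Qu|\le2\max_{u\in\mathcal N,\ \operatorname{supp}(u)\subset J}|u^\top Qu|.$$

A matrix of stable rank $r$ can have rank $p$, so the possible forms $q_X$ have about $p^2$ degrees of freedom. The next lemma represents all of them exactly using $e^{O(pr)}$ projections. Its proof is in Appendix A.

**Lemma 2.3.** *For each $r\in[p]$ there is a set $\mathcal P_r$ of at most $17^{pr}$ orthogonal projections of rank $r$ in $\mathbb R^p$ with the following property. Whenever $\operatorname{sr}(X)\ge r$, there are real coefficients $c_P$ such that*
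$$q_X=\sum_{P\in\mathcal P_r}c_P\,q_P,\qquad\sum_P|c_P|\le2 .$$

## 3 Restricted Isometry of $XR$ with Adaptive $X$

This section treats subgaussian $R$ and the matching lower bound. Proofs not given here are in Appendix B.

The idea of the upper bound is to compare two exponents. For a fixed projection of rank $r$, the probability of distorting $m$ disjointly supported vectors is about $e^{-c\epsilon^2rm}$. The choice of $X$ contributes only a factor $e^{O(pr)}$.

**Theorem 3.1.** *Let $R$ be a $K$-subgaussian $p\times d$ matrix, $k\le d$ and $\epsilon\in(0,1)$. Let $r\le p$ be an integer with*
$$r\ge CK^4\epsilon^{-2}k\log(ed/k).$$
*With probability at least $1-e^{-pr}$, for every $X$ with $\operatorname{sr}(X)\ge r$ there is a set $B\subset[d]$ with $|B|\le CK^4kp/\epsilon^2$ such that $XR$ satisfies $(k,\epsilon)$-RIP outside $B$.*

**Lemma 3.2.** *Let $R$ be $K$-subgaussian, $r\in[p]$ and $t\in(0,1]$. Fix orthonormal vectors $u_1,\dots,u_m\in\mathbb R^d$. Outside an event of probability at most $2^{m+1}17^{pr}\exp(-ct^2mr/K^4)$,*
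$$\sum_{j=1}^m|q_X(Ru_j)|\le tm\qquad\text{for all $X$ with }\operatorname{sr}(X)\ge r .$$

*Proof.* If the inequality fails for some $X$, Lemma 2.3 gives $P\in\mathcal P_r$ and signs $\sigma_j$ with
$$\sum_j\sigma_j\big(\|PRu_j\|^2-r\big)>tmr/2 .$$
For fixed $P$ and $\sigma$, the left side is a centered quadratic form in the entries of $R$. Its matrix $(\sum_j\sigma_ju_ju_j^\top)\otimes P$ has spectral norm $1$ and squared Frobenius norm $mr$. Apply Theorem 2.1 and sum over $P$ and $\sigma$. ∎

*Proof of Theorem 3.1.* Let $m=\lceil C_1K^4p/\epsilon^2\rceil$. Apply Lemma 3.2 with $t=\epsilon/2$ to every $m$-tuple of disjointly supported vectors in $\mathcal N$. The total failure probability is at most
$$\exp\big(6mk\log(ed/k)+3pr-c\epsilon^2mr/K^4\big)\le e^{-pr}.$$
Indeed, half of the negative term absorbs the first term by the assumption on $r$, and the other half is at least $4pr$ in magnitude if $C_1$ is large.

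Suppose no failure occurs, and let $\operatorname{sr}(X)\ge r$. Choose a maximal family of disjointly supported $u\in\mathcal N$ with $|q_X(Ru)|>\epsilon/2$. It has fewer than $m$ members, so the union $B$ of their supports has size at most $km$. By maximality, $|q_X(Ru)|\le\epsilon/2$ for every $u\in\mathcal N$ supported outside $B$. Lemma 2.2 finishes the proof. ∎

Deleting whole supports may look wasteful, and one might hope that a designed matrix resists adaptivity better than a random one. The next theorem rules out both improvements.

**Theorem 3.3.** *Let $p\ge C$, $1\le k\le d/2$ and $\epsilon\in(0,1/2]$. For every real $p\times d$ matrix $R$ there is a $p\times p$ matrix $X$ with $\operatorname{sr}(X)\ge p/3$ such that, if $XR$ satisfies $(k,\epsilon)$-RIP outside $B$, then*
$$|B|\ge c\min\{d,\;kp/\epsilon^2\}.$$

For constant $\epsilon$ it is enough to project out the sums of $p/2$ disjoint groups of $k$ columns. To gain the factor $\epsilon^{-2}$, we take about $p/\epsilon^2$ random group sums $y_j$ and form the resolvent of a multiple of $\sum_j\pm y_jy_j^\top$. If few deletions always sufficed, its quadratic form on a typical group would be almost the same with and without that group's term. The rank-one update formula shows that it is not. This comparison is reminiscent of tracing attacks in data privacy (Dwork et al., 2015).

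**Corollary 3.4.** *Let $\epsilon,\eta\in(0,1)$, $k\le d$, and let $r\le p$ be an integer with $r\ge C\epsilon^{-2}(k\log(ed/k)+\log(1/\eta))$. There are $p\times d$ sign matrices $R_1,\dots,R_L$, with $L\le Cp/(\eta\epsilon^2)$, such that for every $X$ with $\operatorname{sr}(X)\ge r$, at most $\eta L$ of the products $XR_i$ fail $(k,\epsilon)$-RIP.*

*Proof.* Take $m$ as above with $K=1$, let $L=\lceil m/\eta\rceil$, and draw $[R_1|\cdots|R_L]$ with independent random signs. Repeat the union bound for tuples of net vectors that lie in $m$ distinct blocks. There are at most $\binom Lm|\mathcal N|^m\le(2e|\mathcal N|/\eta)^m$ of them. Hence, with positive probability, for every $X$ fewer than $m$ blocks contain a net vector with $|q_X(R_iu)|>\epsilon/2$. Apply Lemma 2.2 to the other blocks. ∎

### 3.1 Application to Sparse Recovery

We do not know how to find the set $B$ efficiently. Even checking a candidate amounts to certifying RIP, which is hard in the worst case (Bandeira et al., 2013). A decoder that keeps all the columns faces a different difficulty: the damaged columns might explain measurements produced by good ones. We show that this affects only $O(kp)$ further columns.

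Put $M=XR/\|X\|_F$ and define
$$\omega_i=\max\{1,\|Me_i\|\},\qquad\|z\|_\omega=\sum_i\omega_i|z_i|\ \ge\ \|z\|_1 .$$

**Theorem 3.5.** *Let $R$ be a $K$-subgaussian $p\times d$ matrix, $k\le d$, and let $r\le p$ be an integer with $r\ge CK^4k\log(ed/k)$. With probability at least $1-3e^{-pr}$, for every $X$ with $\operatorname{sr}(X)\ge r$ there is a set $B$ with $|B|\le CK^4kp$ and the following property. If $\|y-Mx\|\le\delta$ and*
$$\hat x\in\operatorname{argmin}\{\|z\|_\omega:\ z\in\mathbb R^d,\ \|Mz-y\|\le\delta\},$$
*then for every $S\subset[d]\setminus B$ with $|S|\le k$,*
$$\|\hat x-x\|_\omega\le4\|x_{S^c}\|_\omega+C\sqrt k\,\delta .$$
*In particular, when $\delta=0$, every $k$-sparse vector supported outside $B$ is recovered exactly.*

**Remark 3.6.** The size of $B$ is optimal when $r\le p/2$, even for a decoder that knows $B$. Suppose $\|Ru\|\le2\sqrt p$ on $\Sigma_k$, as holds with high probability. Take $\min\{\lfloor p/2\rfloor,\lfloor d/k\rfloor\}$ disjoint $k$-sets $S_j$, and a projection $X$ of rank at least $p/2$ that annihilates every $R\mathbf 1_{S_j}$. Then
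$$\|M\mathbf 1_{S_j\setminus B}\|=\|M\mathbf 1_{S_j\cap B}\|\le3\sqrt{|S_j\cap B|}=:\delta .$$
So $y=0$ is consistent with both $0$ and $\mathbf 1_{S_j\setminus B}$. An $\ell_1$ error bound $C\sqrt k\,\delta$ forces $|S_j\setminus B|\le6C\sqrt{k|S_j\cap B|}$, and hence $|S_j\cap B|\ge ck$ for every $j$.

## 4 Adaptive $X$ under $\ell$-way Column Hadamard-product

In this section $R$ has independent entries with mean $0$, variance $1$ and $|R_{ai}|\le\tau$. We call the elements of $[d]$ *words*. The matrix $A=R^{(\ell)}$ has $N=\binom d\ell$ columns, indexed by the $\ell$-subsets $I\subset[d]$, with entries $A_{aI}=\prod_{i\in I}R_{ai}$. For $u\in\mathbb R^N$, let $V(u)$ be the union of the sets $I\in\operatorname{supp}(u)$. Put $\kappa=(16\tau^2)^\ell$. The two lemmas below are proved in Appendix C.

The coordinates of $Au$ can have $\psi_2$-norms that grow with $k$. Repeating the proof of Theorem 3.1 with the tail bounds of Kasiviswanathan and Rudelson would therefore delete order $k^2p/\epsilon^2$ words for $\ell=2$, and $k^3p/\epsilon^2$ for larger $\ell$. We avoid their tail bounds and use only an upper estimate that holds with probability $1/2$.

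**Theorem 4.1.** *Let $k\le N$, $\epsilon\in(0,1/36)$, and let $r\le p$ be an integer with $r\ge C\kappa\epsilon^{-2}k\log(eN/k)$. Assume that each fixed orthogonal projection $P$ of rank $r$ satisfies*
$$\Pr\big[\|PR^{(\ell)}u\|\le(1+\epsilon)\sqrt r\ \text{ for all }u\in\Sigma_k\big]\ge\tfrac12. \tag{1}$$
*With probability at least $1-2e^{-pr}$, for every $X$ with $\operatorname{sr}(X)\ge r$ there is a set $B$ of at most $C\ell\kappa\,kp/\epsilon^2$ words such that $X(R_{B^c})^{(\ell)}$ satisfies $(k,36\epsilon)$-RIP.*

For $w\in\mathbb R_+^d$ write $w(u)=\sum_{I\in\operatorname{supp}(u)}\sum_{i\in I}w_i$. The first lemma bounds all upward distortion by word weights whose total does not depend on $k$ or $d$.

**Lemma 4.2.** *Assume (1). With probability at least $1-e^{-pr}$, for every $P\in\mathcal P_r$ there is $w^P\in\mathbb R_+^d$ with $\sum_iw_i^P\le80\ell\tau^{2\ell}p$ and*
$$q_P(Au)\le7\epsilon+2w^P(u)/\epsilon\qquad\text{for all }u\in\Sigma_k .$$

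The second lemma shows that downward distortion has a tail that does not depend on $k$. We write $t_\pm=\max\{\pm t,0\}$.

**Lemma 4.3.** *Let $P$ be an orthogonal projection of rank $r$, and let $u_1,\dots,u_m$ be unit vectors with pairwise disjoint sets $V(u_j)$. Then*
$$\Pr\Big[\sum_{j=1}^m q_P(Au_j)_->\epsilon m\Big]\le2^m\exp\Big(-\frac{\epsilon^2mr}{16\kappa}\Big).$$

*Proof of Theorem 4.1.* Let $m=\lceil C_1\kappa p/\epsilon^2\rceil$, and take $\mathcal N\subset\mathbb R^N$ from Lemma 2.2. Apply Lemma 4.3 to all $P\in\mathcal P_r$ and all word-disjoint $m$-tuples in $\mathcal N$. As in Theorem 3.1, the total failure probability is at most
$$17^{pr}(2|\mathcal N|)^m\exp\big(-\epsilon^2mr/(16\kappa)\big)\le e^{-pr}.$$
Assume that no failure occurs and that the conclusion of Lemma 4.2 holds.

Given $X$, take the coefficients of Lemma 2.3 and set $\Delta_\pm(u)=\sum_P|c_P|\,q_P(Au)_\pm$. Then $|q_X(Au)|\le\Delta_+(u)+\Delta_-(u)$.

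Let $\bar w=\sum_P|c_P|w^P$ and $B_1=\{i:\bar w_i>\epsilon^2/(k\ell)\}$. Then $|B_1|\le160\ell^2\tau^{2\ell}kp/\epsilon^2$. If $u\in\Sigma_k$ and $V(u)\cap B_1=\emptyset$, then $\bar w(u)\le\epsilon^2$, so
$$\Delta_+(u)\le14\epsilon+2\bar w(u)/\epsilon\le16\epsilon .$$

Every word-disjoint $m$-tuple in $\mathcal N$ satisfies $\sum_j\Delta_-(u_j)\le2\epsilon m$. Hence a maximal word-disjoint family of $u\in\mathcal N$ with $\Delta_-(u)>2\epsilon$ has fewer than $m$ members. Let $B_2$ be the set of words they use, so that $|B_2|\le k\ell m$.

Every $u\in\mathcal N$ whose words avoid $B=B_1\cup B_2$ now satisfies $|q_X(Au)|\le18\epsilon$. Apply Lemma 2.2 with $J$ the collection of $\ell$-subsets of $B^c$. The size bound follows from $\ell^2\tau^{2\ell}\le\kappa$. ∎

For fixed $X$, Theorems 4.1 and 4.3 of Kasiviswanathan and Rudelson (2019) give $(k,\epsilon)$-RIP for $XR^{(\ell)}$ with probability at least $1/2$ when
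$$\operatorname{sr}(X)\ge C\tau^{4\ell}\epsilon^{-2}k^{\gamma}\log(d^\ell/k),$$
where $\gamma=2$ for $\ell=2$ and $\gamma=3$ for constant $\ell\ge3$. This verifies (1), and rescaling $\epsilon$ gives an unconditional statement.

**Corollary 4.4.** *Let $\ell\ge2$, $k\le N$, $\epsilon\in(0,1)$, and let $r\le p$ be an integer with $r\ge C_{\ell,\tau}\,\epsilon^{-2}k^\gamma\log(ed^\ell/k)$. With probability at least $1-2e^{-pr}$, for every $X$ with $\operatorname{sr}(X)\ge r$ there is a set $B$ of at most $C_{\ell,\tau}\,kp/\epsilon^2$ words such that $X(R_{B^c})^{(\ell)}$ satisfies $(k,\epsilon)$-RIP.*

We do not claim that the exponent $\gamma$ is optimal. By Theorem 4.1, any improvement for fixed $X$, down to $\gamma=1$, carries over to adaptive $X$.

**Remark 4.5.** The number of words is optimal. Apply Theorem 3.3 to the columns of $R^{(\ell)}$ indexed by $\lfloor d/\ell\rfloor\ge2k$ disjoint $\ell$-sets. Each deleted word removes at most one of these columns, so $c\min\{d/\ell,\,kp/\epsilon^2\}$ words are necessary.

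**Remark 4.6.** For $k,\ell\ge2$, the number of deleted columns of $R^{(\ell)}$ must grow with $d$. Let $R$ be a sign matrix, and let $X$ keep the rows $a$ in which $R_{a1}R_{a2}$ takes its more frequent value. Then $\operatorname{sr}(X)\ge p/2$. For each $(\ell-1)$-set $J\subset\{3,\dots,d\}$, the columns $J\cup\{1\}$ and $J\cup\{2\}$ of $XR^{(\ell)}$ agree up to sign. So at least $\binom{d-2}{\ell-1}$ columns must be deleted.

## References

- S. Arora, M. Khodak, N. Saunshi, K. Vodrahalli (2018). A compressed sensing view of unsupervised text embeddings, bag-of-n-grams, and LSTMs. *ICLR*.
- K. Ball (1989). Volumes of sections of cubes and related problems. *Lecture Notes in Math.* 1376.
- A. Bandeira, E. Dobriban, D. Mixon, W. Sawin (2013). Certifying the restricted isometry property is hard. *IEEE Trans. Inform. Theory* 59.
- A. Banerjee, Q. Gu, V. Sivakumar, Z. S. Wu (2019). Random quadratic forms with dependence: applications to restricted isometry and beyond. arXiv:1910.04930.
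- R. Baraniuk, M. Davenport, R. DeVore, M. Wakin (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28.
- A. Bhaskara, S. Mahabadi, A. Vakilian (2023). Tight bounds for volumetric spanners and applications. *NeurIPS*.
- P. Bickel, G. Kur, B. Nadler (2018). Projection pursuit in high dimensions. *PNAS* 115.
- E. Candès, T. Tao (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory* 51.
- Y. Cherapanamjeri, J. Nelson (2020). On adaptive distance estimation. arXiv:2010.11252.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan (2015). Robust traceability from trace amounts. *FOCS*.
- M. Forbes, V. Guruswami (2015). Dimension expanders via rank condensers. arXiv:1411.7455.
- S. Janson, A. Ruciński (2004). The deletion method for upper tail estimates. *Combinatorica* 24.
- S. P. Kasiviswanathan, M. Rudelson (2019). Restricted isometry property under high correlations. arXiv:1904.05510.
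- M. Khodak, N. Saunshi, Y. Liang, T. Ma, B. Stewart, S. Arora (2018). A la carte embedding: cheap but effective induction of semantic feature vectors. *ACL*.
- I. Koutis (2014). Simple parallel and distributed algorithms for spectral graph sparsification. *SPAA*.
- A. Mikhalev, I. Oseledets (2018). Rectangular maximum-volume submatrices and their applications. *Linear Algebra Appl.* 538.
- A. Montanari, K. Zhou (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- M. Rudelson, R. Vershynin (2013). Hanson-Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.
- M. Rudelson, R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. *IMRN*.
- M. Rudelson, S. Zhou (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inform. Theory* 59.
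- M. Talagrand (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.
- T. Tao, V. Vu (2010). Random matrices: universality of ESDs and the circular law. *Ann. Probab.* 38.
- R. Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
- L. Ying, Y. M. Zou (2009). Linear transformations and restricted isometry property. arXiv:0901.0541.

## A Missing Preliminaries

*Proof of Lemma 2.3.* By the volumetric bound, the $p\times r$ matrices $U$ with orthonormal columns have a $1/8$-net in spectral norm of size at most $17^{pr}$. Let $\mathcal P_r$ consist of the corresponding projections $UU^\top$. Every projection $P$ of rank $r$ is then within $1/4$ of some $P'\in\mathcal P_r$.

Let $\mathcal F=\{Q:0\preceq Q\preceq\mathbb I,\ \operatorname{tr}Q=r\}$. This is the convex hull of the projections of rank $r$, because the vertices of $\{\lambda\in[0,1]^p:\sum_i\lambda_i=r\}$ are $0/1$ vectors. Let $\mathcal K=\operatorname{absconv}\mathcal F$.

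For $P,P'$ as above, $D=4(P-P')$ has trace $0$ and norm at most $1$. Since $D\preceq4P$ and $D\preceq4(\mathbb I-P')$, it has at most $\min\{r,p-r\}$ positive eigenvalues. Its positive and negative parts therefore have a common trace $a\le\min\{r,p-r\}$.

As $0\le r-a\le p-2a$, there is $\theta\in[0,1]$ for which $F=\theta(\mathbb I-D_+-D_-)$ has trace $r-a$. Both $D_++F$ and $D_-+F$ lie in $\mathcal F$, so $P-P'\in\frac12\mathcal K$. It follows that
$$\mathcal K\subset\operatorname{absconv}\mathcal P_r+\tfrac12\mathcal K .$$
Iterating and using compactness gives $\mathcal K\subset2\operatorname{absconv}\mathcal P_r$.

If $\operatorname{sr}(X)\ge r$, then $rX^\top X/\|X\|_F^2\in\mathcal F$. It therefore equals $\sum_Pc_PP$ with $\sum_P|c_P|\le2$. Taking traces gives $\sum_Pc_P=1$, and so $q_X=\sum_Pc_Pq_P$. ∎

## B Missing Details from Section 3

### B.1 The Lower Bound for Every Matrix $R$

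*Proof of Theorem 3.3.* Assume $p\ge1600$. Let $b$ be the maximum, over $p\times p$ matrices $X$ with $\operatorname{sr}(X)\ge p/3$, of the least size of a set outside which $XR$ satisfies $(k,\epsilon)$-RIP. We may assume $b\le d/2$. The choice $X=\mathbb I$ gives a set $B_0$ with $|B_0|\le b$ and
$$\|Rv\|\le(1+\epsilon)\sqrt p\,\|v\|\quad\text{for all $k$-sparse $v$ supported outside }B_0. \tag{2}$$
Put $\Lambda=10^5$.

**Case $\epsilon\ge1/\Lambda$.** Choose $\min\{\lfloor p/2\rfloor,\lfloor d/(2k)\rfloor\}$ disjoint $k$-sets $S_j$ outside $B_0$. Let $X$ be the projection onto the orthogonal complement of the vectors $R\mathbf 1_{S_j}$, so that $\operatorname{sr}(X)\ge p/2$. If RIP holds outside $B$, then
$$\tfrac12\sqrt{p/2}\,\sqrt{|S_j\setminus B|}\le\|XR\mathbf 1_{S_j\setminus B}\|=\|XR\mathbf 1_{S_j\cap B}\|\le\tfrac32\sqrt p\,\sqrt{|S_j\cap B|}.$$
Thus $|S_j\cap B|\ge k/19$ for each $j$. This gives $b\ge c\min\{d,kp\}$, which suffices in this case.

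**Case $\epsilon<1/\Lambda$.** Set
$$m=\Big\lfloor\frac{p}{\Lambda^2\epsilon^2}\Big\rfloor,\qquad t=\frac{\Lambda\epsilon}{p},\qquad s=\min\{\lceil d/2\rceil,km\},$$
and define $\eta$ by $21\sqrt\eta=10^{-4}$. We assume $b\le\eta s$ and derive a contradiction, which proves the theorem.

*Step 1: complex test matrices.* If $H$ is real symmetric with $\|H\|\le1$, both matrices $(2\mathbb I\pm H)^{1/2}$ have stable rank at least $p/3$. Square their RIP inequalities and subtract. For $u\in\Sigma_k$ supported outside a set of size at most $2b$, this gives
$$|(Ru)^\top H(Ru)-\operatorname{tr}H|\le6\epsilon p .$$
Now let $Z=Z^\top$ be complex with $\|Z\|\le1$, and apply this to its real and imaginary parts. We obtain a set $B(Z)$ of size at most $4b$ such that
$$\big|(Rv)^\top Z(Rv)-\|v\|^2\operatorname{tr}Z\big|\le12\epsilon p \tag{3}$$
for all real $k$-sparse $v$ with $\|v\|\le1$ supported outside $B(Z)$. Fix one such set for each $Z$.

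*Step 2: two resolvents.* Fix $D\subset[d]\setminus B_0$ with $|D|=s$, and note that $s\ge k$. Draw uniform $k$-subsets $S_1,\dots,S_m$ of $D$ and uniform signs $\sigma_1,\dots,\sigma_m$, all independently. Put $u_j=\mathbf 1_{S_j}/\sqrt k$ and $y_j=Ru_j$. By (2), $\|y_j\|^2\le2p$. Define
$$W=t\sum_{j=1}^m\sigma_jy_jy_j^\top,\qquad W'=W-t\sigma_1y_1y_1^\top,$$
$$Z=(W-\mathrm i\,\mathbb I)^{-1},\qquad Z'=(W'-\mathrm i\,\mathbb I)^{-1}.$$
Both resolvents are complex symmetric and have norm at most $1$.

Since $Z'$ is independent of $S_1$, we have $\mathbb E|S_1\cap B(Z')|\le4bk/s\le4\eta k$.

For $i\in D$, let $\mu_i$ count the sets $S_j$ that contain $i$. It is binomial with mean $mk/s\ge1$, so $\mathbb E\mu_i^2\le2(mk/s)^2$. The matrix $Z$ is a symmetric function of the pairs $(S_j,\sigma_j)$. Exchangeability and Cauchy-Schwarz therefore give
$$\mathbb E|S_1\cap B(Z)|=\frac1m\,\mathbb E\sum_{i\in B(Z)\cap D}\mu_i\le\frac1m\Big(4b\sum_{i\in D}\mathbb E\mu_i^2\Big)^{1/2}\le k\sqrt{8\eta}.$$
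The two expected intersection sizes sum to at most $7\sqrt\eta\,k$. Also $\mathbb E\|W'\|_F^2\le4mt^2p^2\le4p$. By Markov's inequality, some outcome satisfies
$$|S_1\cap(B(Z)\cup B(Z'))|\le21\sqrt\eta\,k=10^{-4}k,\qquad\|W'\|_F^2\le12p .$$
Fix this outcome. If $\lambda_a$ are the eigenvalues of $W'$, Jensen's inequality gives
$$|\operatorname{tr}Z'|\ge\operatorname{Im}\operatorname{tr}Z'=\sum_{a=1}^p\frac1{1+\lambda_a^2}\ge\frac p{13}.$$

*Step 3: comparison.* Obtain $v$ from $u_1$ by setting the coordinates in $B(Z)\cup B(Z')$ to zero, and let $x=Rv$. Then $\|u_1-v\|\le10^{-2}$ and $\|v\|^2\ge1-10^{-4}$. By (2) and (3),
$$|x^\top Z'y_1|\ge|x^\top Z'x|-\|x\|\,\|y_1-x\|\ge\frac{(1-10^{-4})p}{13}-12\epsilon p-\frac{2p}{100}\ge\frac p{20}.$$
The Sherman-Morrison formula reads
$$Z'-Z=\frac{t\sigma_1\,Z'y_1y_1^\top Z'}{1+t\sigma_1\,y_1^\top Z'y_1}.$$
The denominator is nonzero because both resolvents exist, and its modulus is at most $1+2tp\le3$. Consequently
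$$\begin{aligned}\big|x^\top(Z'-Z)x-\|v\|^2\operatorname{tr}(Z'-Z)\big|&\ge\frac t3\big(|x^\top Z'y_1|^2-\|y_1\|^2\big)\\&\ge\frac t3\Big(\frac{p^2}{400}-2p\Big)\ge\frac{\Lambda\epsilon p}{2400}>24\epsilon p .\end{aligned}$$
But (3), applied to $Z$ and to $Z'$, bounds the left side by $24\epsilon p$. ∎

### B.2 Recovery without the Exceptional Set

We first confine the vectors that $M=XR/\|X\|_F$ nearly annihilates to a neighborhood of a subspace of dimension $O(K^4p)$. We then replace this subspace by a set of coordinates.

**Lemma B.1.** *Let $R$ be $K$-subgaussian, let $T\subset\mathbb R^d$ be a fixed nonempty finite set, and let $r\le p$ be an integer with $r\ge CK^4\log(e|T|)$. With probability at least $1-e^{-pr}$, for every $X$ with $\operatorname{sr}(X)\ge r$ and every $\rho>0$ there is a subspace $E$ of dimension at most $CK^4p$ such that*
$$h\in T,\ \|Mh\|\le\rho\quad\Longrightarrow\quad\operatorname{dist}(h,E)\le4\rho .$$

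*Proof.* Let $m=\lceil C_1K^4p\rceil$. For each $d\times2m$ matrix $H$ with linearly independent columns from $T$, fix orthonormal left singular vectors $u_1,\dots,u_m$ for its $m$ largest singular values. Apply Lemma 3.2 with $t=1/2$ to these at most $|T|^{2m}$ systems. With probability at least $1-e^{-pr}$, for all such $H$ and all $X$ with $\operatorname{sr}(X)\ge r$,
$$\sum_{i=1}^m\|Mu_i\|^2\ge m/2. \tag{4}$$

Given $X$ and $\rho$, consider families $h_1,\dots,h_j\in\{h\in T:\|Mh\|\le\rho\}$ with $0\le j\le2m$. Choose one that maximizes
$$\operatorname{vol}(h_1,\dots,h_j)/(4\rho)^j,$$
where $\operatorname{vol}$ is the $j$-dimensional volume of the spanned parallelepiped and the empty family has value $1$. If $j<2m$, adding a vector cannot increase the value, so $E=\operatorname{span}(h_1,\dots,h_j)$ works.

Suppose $j=2m$. Removing a vector cannot increase the value, so each $h_i$ is at distance $\delta_i\ge4\rho$ from the span of the others. Let $s_1\ge\dots\ge s_{2m}$ be the singular values of $H=[h_1|\cdots|h_{2m}]$. The negative second moment identity (Tao and Vu, 2010) gives
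$$\sum_is_i^{-2}=\operatorname{tr}(H^\top H)^{-1}=\sum_i\delta_i^{-2}\le\frac m{8\rho^2}.$$
Hence $s_m^2\ge8\rho^2$. By (4),
$$2m\rho^2\ge\|MH\|_F^2\ge s_m^2\sum_{i\le m}\|Mu_i\|^2\ge4m\rho^2,$$
a contradiction. ∎

The next proof uses a known property of maximum-volume subsets (Mikhalev and Oseledets, 2018; see also Bhaskara et al., 2023). Such subsets are peeled off repeatedly, as spanners are in Koutis (2014).

**Lemma B.2.** *For every subspace $E\subset\mathbb R^d$ and $L\in\mathbb N$ there is a set $B$ with $|B|\le4L\dim E$ such that every $L$-sparse $h$ satisfies $\|h_{B^c}\|\le\sqrt2\operatorname{dist}(h,E)$.*

*Proof.* We claim that every $J\subset[d]$ contains a set $I$ with $|I|\le2\dim E$ and
$$f_i^2\le\|f_I\|^2\qquad\text{for all }f\in E,\ i\in J. \tag{5}$$
Write the restrictions of the elements of $E$ to $J$ as $(\langle a_i,z\rangle)_{i\in J}$, where the $a_i$ span $\mathbb R^s$ and $s\le\dim E$. The claim is trivial if $s=0$ or $|J|\le2s$. Otherwise, choose $I$ of size $2s$ maximizing the determinant of $G_I=\sum_{j\in I}a_ja_j^\top$. For $i\in J\setminus I$, the Cauchy-Binet formula gives
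$$(s+1)\det G_{I\cup\{i\}}=\sum_{j\in I\cup\{i\}}\det G_{(I\cup\{i\})\setminus\{j\}}\le(2s+1)\det G_I .$$
Since $\det G_{I\cup\{i\}}=(1+a_i^\top G_I^{-1}a_i)\det G_I$, we get $a_i^\top G_I^{-1}a_i\le1$. Cauchy-Schwarz now gives (5).

Extract $2L$ disjoint sets in this way, each time taking $J$ to be the indices not yet used, and let $B$ be their union. Let $S=\operatorname{supp}(h)$. At least $L$ of the extracted sets avoid $S$, so $Lf_i^2\le\|f_{S^c}\|^2$ for all $f\in E$ and $i\notin B$. Summing over $i\in S\setminus B$ gives
$$\|f_{S\setminus B}\|\le\|f_{S^c}\|=\|(h-f)_{S^c}\| .$$
Therefore $\|h_{B^c}\|\le\|(h-f)_S\|+\|(h-f)_{S^c}\|\le\sqrt2\,\|h-f\|$. ∎

*Proof of Theorem 3.5.* We may assume $d\ge C_2K^4kp$ for a large constant $C_2$. Otherwise take $B=[d]$ and use $\|\hat x\|_\omega\le\|x\|_\omega$.

Put $L=10^5k$. Let $T$ be the set of averages of $L$ vectors, with repetition, from
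$$\{\pm e_i/a:\ i\in[d],\ a\in\mathbb N,\ a\le d/k\}.$$
The elements of $T$ are $L$-sparse, and counting multisets gives $|T|\le(3ed^2/k^2)^L\le(ed/k)^{3L}$. We work on three events, each of probability at least $1-e^{-pr}$:

1. The event of Lemma B.1 for $T$.
2. The event of Theorem 3.1 with sparsity $1$ and $\epsilon=1/2$.
3. The event that $\|Re_i\|^2\le CK^2pr$ for all $i$. Its probability follows from Theorem 2.1 and $d\le e^r$.

Let $\operatorname{sr}(X)\ge r$, and set $\bar\omega_i=\lceil\omega_i\rceil\le2\omega_i$. By the third event, $\bar\omega_i\le CK\sqrt p\le d/k$. Take $E$ from Lemma B.1 with $\rho=3/\sqrt L$, and take $B$ from Lemma B.2. Enlarge $B$ by the exceptional set of the second event. Then $|B|\le CK^4kp$, and $\omega_i\le2$ for $i\notin B$.

We claim that for all $h\in\mathbb R^d$ and all $S\subset B^c$ with $|S|\le k$,
$$\|h_S\|_\omega\le\tfrac14\|h\|_\omega+\sqrt L\,\|Mh\|. \tag{6}$$
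Normalize so that $\sum_i\bar\omega_i|h_i|=1$. Then $\frac12\le\|h\|_\omega\le1$, so we may assume $\|Mh\|\le1/\sqrt L$.

We use Maurey's empirical method (compare Rudelson and Zhou, 2013). Let $\xi$ equal $\operatorname{sign}(h_i)e_i/\bar\omega_i$ with probability $\bar\omega_i|h_i|$. Then $\mathbb E\xi=h$, $\|\xi\|\le1$ and $\|M\xi\|\le1$. Averaging $L$ independent copies shows that some $h'\in T$ satisfies
$$\|h-h'\|^2+\|M(h-h')\|^2\le2/L .$$
In particular $\|Mh'\|\le\rho$, and the two lemmas give
$$\|h_{B^c}\|\le\sqrt{2/L}+4\sqrt2\,\rho\le19/\sqrt L .$$
Hence $\|h_S\|_\omega\le38\sqrt{k/L}\le\frac18\le\frac14\|h\|_\omega$, which proves (6).

Finally, let $h=\hat x-x$. Feasibility gives $\|Mh\|\le2\delta$, and minimality gives $\|h_{S^c}\|_\omega\le\|h_S\|_\omega+2\|x_{S^c}\|_\omega$. By (6),
$$\|h\|_\omega\le2\|h_S\|_\omega+2\|x_{S^c}\|_\omega\le\tfrac12\|h\|_\omega+4\sqrt L\,\delta+2\|x_{S^c}\|_\omega .$$
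Rearranging completes the proof. ∎

## C Missing Details from Section 4

*Proof of Lemma 4.2.* We use the convex distance inequality (Talagrand, 1995, Theorem 4.1.1). For a measurable subset $\mathcal A$ of a product probability space, put
$$d_T(x,\mathcal A)^2=\min_\nu\sum_i\nu\{x':x'_i\ne x_i\}^2,$$
where $\nu$ ranges over finitely supported probability measures on $\mathcal A$. Then $\Pr[\mathcal A]\cdot\Pr[d_T(x,\mathcal A)>t]\le e^{-t^2/4}$.

For $P\in\mathcal P_r$, let $\mathcal A_P\subset[-\tau,\tau]^{p\times d}$ be the compact set of matrices for which the event in (1) holds. With probability at least $1-2\cdot17^{pr}e^{-5pr}\ge1-e^{-pr}$, we have $d_T(R,\mathcal A_P)^2\le20pr$ for all $P\in\mathcal P_r$.

Fix such an $R$, a projection $P$, and a minimizing measure $\nu$. Define
$$\pi_{ai}=\nu\{R':R'_{ai}\ne R_{ai}\},\qquad w_i^P=\frac{4\ell\tau^{2\ell}}r\sum_{a=1}^p\pi_{ai}^2,\qquad\bar A=\mathbb E_{R'\sim\nu}\,(R')^{(\ell)} .$$
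Then $\sum_iw_i^P\le80\ell\tau^{2\ell}p$. By convexity of the norm, $\|P\bar Au\|\le(1+\epsilon)\sqrt r$ for $u\in\Sigma_k$.

A product changes only if one of its factors changes, so $|A_{aI}-\bar A_{aI}|\le2\tau^\ell\sum_{i\in I}\pi_{ai}$. Cauchy-Schwarz gives, for $u\in\Sigma_k$,
$$\|(A-\bar A)u\|^2\le\sum_{I\in\operatorname{supp}(u)}\sum_a|A_{aI}-\bar A_{aI}|^2\le r\,w^P(u).$$
Therefore
$$\frac{\|PAu\|^2}r\le\Big(1+\epsilon+\sqrt{w^P(u)}\Big)^2\le(1+\epsilon)^3+\Big(1+\frac1\epsilon\Big)w^P(u)\le1+7\epsilon+\frac{2w^P(u)}\epsilon .$$
This is the claimed bound. ∎

*Proof of Lemma 4.3.* Let $u$ be a unit vector and $y=Au$. The coordinates $y_a$ are independent, with mean $0$ and variance $1$.

*Fourth moments.* We have $\mathbb Ey_a^4\le\kappa$ by the usual induction for Bonami's lemma (O'Donnell, 2014), which we recall. Write a multilinear polynomial of degree at most $\ell$ as $f=\xi g+h$, where $g$ and $h$ do not involve the variable $\xi$. Using $|\mathbb E\xi^3|\le\tau$, $\mathbb E\xi^4\le\tau^2$ and $4\tau|g^3h|\le2\tau^2g^4+2g^2h^2$, we get
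$$\mathbb Ef^4\le3\tau^2\,\mathbb Eg^4+8\,(\mathbb Eg^4\,\mathbb Eh^4)^{1/2}+\mathbb Eh^4 .$$
Since $\deg g\le\ell-1$, induction on the number of variables bounds the right side by $(16\tau^2)^\ell(\mathbb Eg^2+\mathbb Eh^2)^2=\kappa(\mathbb Ef^2)^2$.

*Laplace transform.* We combine characteristic functions with the Brascamp-Lieb inequality, following Ball (1989) and Rudelson and Vershynin (2015). Let $\varphi_a$ be the characteristic function of $y_a$, and let $y_a'$ be an independent copy of $y_a$. Since $\mathbb E(y_a-y_a')^4\le8\kappa$,
$$|\varphi_a(s)|^2=\mathbb E\cos\big(s(y_a-y_a')\big)\le\min\{1,\ \exp(-s^2+\kappa s^4/3)\}. \tag{7}$$

Let $g$ be a standard Gaussian vector in the range of $P$, and let $\zeta\sim N(0,1)$. Put $\alpha_a=P_{aa}\le1$ and $v_a=Pe_a/\sqrt{\alpha_a}$, omitting indices with $\alpha_a=0$. The $v_a$ are unit vectors with $\sum_a\alpha_av_av_a^\top=P$ and $\sum_a\alpha_a=r$. For such vectors, Ball's geometric Brascamp-Lieb inequality, written for Gaussian measure, states that
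$$\mathbb E\prod_af_a(\langle g,v_a\rangle)^{\alpha_a}\le\prod_a\big(\mathbb Ef_a(\zeta)\big)^{\alpha_a}\qquad\text{for all measurable }f_a\ge0 .$$

For $\lambda\ge0$, take $f_a(s)=|\varphi_a(\sqrt{\lambda\alpha_a}\,s)|^{1/\alpha_a}$. By (7), and because $z\mapsto\min\{1,e^z\}$ is $1$-Lipschitz,
$$f_a(s)\le e^{-\lambda s^2/2}+\kappa\lambda^2s^4/6 .$$
Hence
$$\mathbb Ef_a(\zeta)\le1-\frac\lambda2+\frac{3\lambda^2}8+\frac{\kappa\lambda^2}2\le e^{-\lambda/2+\kappa\lambda^2}.$$
It follows that
$$\mathbb E\,e^{-\lambda\|Py\|^2/2}=\mathbb E_g\prod_a\varphi_a\big(\sqrt{\lambda\alpha_a}\,\langle g,v_a\rangle\big)\le e^{-\lambda r/2+\kappa\lambda^2r},$$
and so
$$\mathbb E\exp\big(\lambda r\,q_P(y)_-/2\big)\le1+e^{\kappa\lambda^2r}\le2e^{\kappa\lambda^2r}.$$

*Conclusion.* The vectors $Au_j$ depend on disjoint sets of columns of $R$, so they are independent. Markov's inequality bounds the probability in the lemma by $2^m\exp(\kappa\lambda^2rm-\lambda\epsilon rm/2)$. Choosing $\lambda=\epsilon/(4\kappa)$ gives the stated bound. ∎
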